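# A Short Proof of the Characterization of Pareto-Optimal No-Regret Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning algorithm for a repeated game is Pareto-optimal if no other algorithm does at least as well against every rational opponent and better against some. Arunachaleswaran, Collina and Schneider proved that a no-regret algorithm whose asymptotic menu is a polytope is Pareto-optimal exactly when the learner's worst outcomes on that menu are those of the no-swap-regret menu. We give a short, self-contained proof. By the envelope formula, if one menu dominates another, then the difference of their support functions is monotone in the direction of the learner's payoff. Evaluating this difference at the two ends of a line replaces the planar geometry and case analysis of the original proof.

The same lemma shows that the theorem fails for menus that are not polytopes, which refutes a conjecture of those authors. We also give a short proof of their theorem that Follow-The-Regularized-Leader can be Pareto-dominated, by computing its menu in closed form.

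## 1 Introduction

Suppose a learner must announce an algorithm for a repeated game without knowing what her opponent wants. She cannot expect one algorithm to be best against everyone. She can, however, ask for an algorithm that cannot be improved against any opponent without a loss against another. Which no-regret algorithms pass this test?

Arunachaleswaran, Collina and Schneider [ACS24] posed this question and studied it through the *asymptotic menu* of an algorithm. This is the convex set of long-run outcomes from which the opponent, called the optimizer, gets to choose. Their main result [ACS24, Theorem 4.1] says that a polytopal no-regret menu is Pareto-optimal if and only if its worst outcomes for the learner coincide with those of the no-swap-regret menu.

Their proof constructs, for each rival menu, an optimizer against whom the rival does worse. It normalizes the best outcomes of both menus and compares their worst values with the minimax value. It then projects the menus to a suitable plane and compares the slopes of the boundary curves, with separate cases according to how the menus differ.

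### 1.1 Our results and techniques

We track the *optimizer's* value instead of the learner's. Consider optimizers with payoffs $u+t\,u_L$, where $u_L$ is the learner's payoff and $t\in\mathbb R$. The learner's value is the derivative of the optimizer's value with respect to $t$. So if a new menu is always at least as good for the learner, the optimizer's gain from the change is nondecreasing in $t$.

For large $t$ there is no gain, because a no-regret menu already offers the learner's favorite outcomes. As $t\to-\infty$ there is no loss, provided the learner's worst outcomes are still on offer. The gain is then identically zero, and the two menus are equal.

- **The characterization** (Theorem 4.1). The argument above is Lemma 4.2. It replaces Lemmas 4.2–4.5, Corollary 4.6 and the closing three-case analysis of [ACS24]. It also removes their assumption that $u_L$ has a unique largest entry. The two facts about menus that we need are proved in Section 3, so Sections 2–4.2 form a complete proof. They use only the minimax theorem and elementary convexity.

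- **The polytope hypothesis is needed** (Theorem 4.4). Lemma 4.2 gives a $2\times3$ counterexample to [ACS24, Conjecture 4.7], which proposed that the characterization holds for all no-regret menus.

- **The menu of FTRL** (Theorem 5.1). In the games that [ACS24] uses to show that Follow-The-Regularized-Leader (FTRL) is dominated, its menu is the convex hull of the no-swap-regret menu and two explicit points. This replaces the classification and modification of trajectories in their Section 5 and Appendix E.

### 1.2 Takeaways and future directions

Lemma 4.2 says that the only way to improve a no-regret menu against all opponents is to withdraw offers. In a polytope, a worst outcome with positive swap regret at a vertex can be withdrawn on its own. In a curved menu, such an outcome may be a limit of offers that have to stay. A characterization of all Pareto-optimal no-regret menus must therefore involve the shape of the menu near its worst outcomes. We leave this open.

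### 1.3 Related work

The model and the statement of Theorem 4.1 are from [ACS24], which builds on work about strategizing against learners [BMSW18, DSS19]. Menus were later applied to optimal commitment [ACS25], to polytope games [ACM+25] and to several learners [CFLW26]. The Pareto-optimality result in [ACM+25] is obtained by generalizing the techniques of [ACS24], and we know of no different proof of the characterization.

We keep three ingredients of [ACS24]: the proof of Lemma 3.2, the deletion of a vertex in Theorem 4.1, and the idea of letting the optimizer request an outcome in Lemma 3.1. The defensive strategy in Lemma 3.1 is Bernstein and Shimkin's response-based form [BS15] of Blackwell approachability [Bla56]. It is also used in [CFLW26], followed by a separate step that completes the menu. Here one error estimate covers both tasks.

The envelope formula is standard in mechanism design [Mye81, MS02], and Manelli and Vincent [MV07] study undominated selling mechanisms by comparing the buyer's indirect utilities. Our use of the formula can be seen as a convex dual of the integration of slopes in [ACS24, Lemma 4.5]. The dual version needs no choice of plane.

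The game in Section 4.3 is the one that [ACS24] takes from [GKS+24]. In Section 5, the point $p$ and the observation that FTRL can ignore a trailing action come from [ACS24, Theorem 5.3 and Lemma 5.12]. Comparing FTRL with an integral is a familiar device; see [KM17].

## 2 Model and preliminaries

The optimizer has $m$ actions and the learner has $n$. A *correlated strategy profile* (CSP) is a distribution $\varphi\in\Delta_{mn}$ on action pairs. We write $x\otimes y$ for the product of $x\in\Delta_m$ and $y\in\Delta_n$, and identify pure actions with point masses.

Payoff matrices act as linear functionals on $\mathbb R^{mn}$, with $u(x,y)=u(x\otimes y)$. The learner's payoff $u_L\in[-1,1]^{mn}$ is fixed, and $\mathsf{BR}(x)=\arg\max_{j\in[n]}u_L(x,j)$.

A *learning algorithm* $\mathcal A$ specifies, for each horizon $T$, the learner's mixed action $y_t$ as a function of the optimizer's earlier mixed actions $x_1,\dots,x_{t-1}$. A sequence $x_1,\dots,x_T$ *induces* the CSP $\frac1T\sum_t x_t\otimes y_t$.

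As in [ACS24], we assume that the learner has **no weakly dominated actions**: an action that is a best response to some $x$ is the unique best response to some $x'$. We also take $m\ge2$. (If $m=1$, the only no-regret CSP is the one maximizing $u_L$, and Theorem 4.1 is trivial.)

## 3 From algorithms to menus

### 3.1 Asymptotic menus and domination

Let $\mathcal M_T(\mathcal A)$ be the convex hull of the CSPs that can be induced at horizon $T$. If these sets converge in Hausdorff distance, their closed limit is the *asymptotic menu* of $\mathcal A$. A *menu* is any set that arises in this way.

An optimizer with payoff $u$ picks his favorite point of a menu $\mathcal M$, breaking ties in the learner's favor. The optimizer and the learner then receive, respectively,
$$h_{\mathcal M}(u)=\max_{\varphi\in\mathcal M}u(\varphi),\qquad V_L(\mathcal M,u)=\max\{u_L(\varphi):\varphi\in\mathcal M,\ u(\varphi)=h_{\mathcal M}(u)\}.$$
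Positive scaling of $u$ does not affect $V_L$, so we let $u$ range over $\mathbb R^{mn}$. By the separation theorem, $\mathcal M'\subseteq\mathcal M$ if and only if $h_{\mathcal M'}\le h_{\mathcal M}$.

Write $\mathcal M'\succeq\mathcal M$ if $V_L(\mathcal M',u)\ge V_L(\mathcal M,u)$ for all $u$. The menu $\mathcal M'$ *Pareto-dominates* $\mathcal M$ if, in addition, the inequality is strict for some $u$. A menu is *Pareto-optimal* if no menu Pareto-dominates it. Appendix A translates our results into the corresponding notion for algorithms.

### 3.2 Which sets are menus

**Lemma 3.1** ([ACS24, Theorem 3.3]). *A closed convex set $\mathcal M\subseteq\Delta_{mn}$ is a menu if and only if for every $x\in\Delta_m$ it contains a point $x\otimes y$.*

*Proof.* Constant play of $x$ induces CSPs $x\otimes\bar y_T$, and their limit points lie in the menu. This proves necessity.

For sufficiency, fix any map $\sigma$ from $\Delta_m$ onto $\mathcal M$; one exists because $m\ge2$. The learner chooses a target $\psi_t\in\mathcal M$ in each round and records the error $E_t=\sum_{s\le t}(x_s\otimes y_s-\psi_s)$, with $E_0=0$. In round 1 she plays arbitrarily, reads the *request* $\varphi=\sigma(x_1)$, and sets $\psi_1=\varphi$. She then starts in the first of two modes.

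- *Cooperate.* Let $(i,j)$ index a smallest entry of $E_{t-1}$, with ties broken in a fixed order. Play $j$ and set $\psi_t=\varphi$. If $x_t\ne i$, call this round a *deviation* and defend in all later rounds.
- *Defend.* Let $(\hat x,\hat y)$ be a saddle point of $\langle E_{t-1},x\otimes y\rangle$, where $x$ maximizes and $y$ minimizes. Play $\hat y$, and let $\psi_t$ be a point of $\mathcal M$ of the form $\hat x\otimes y$.

Except in a deviation, these choices give $\langle E_{t-1},x_t\otimes y_t-\psi_t\rangle\le0$, so $\|E_t\|_2^2\le\|E_{t-1}\|_2^2+2$. There is at most one deviation, and in that round $\|E_t\|_2^2\le2\|E_{t-1}\|_2^2+4\le4t$. Hence $\|E_T\|_2^2\le4T$.

Every induced CSP is therefore within $2/\sqrt T$ of the average target, which lies in $\mathcal M$. Every $\varphi\in\mathcal M$ is the average target of an optimizer who requests it and never deviates. So $\mathcal M_T(\mathcal A)$ is within Hausdorff distance $2/\sqrt T$ of $\mathcal M$. ∎

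### 3.3 No-regret menus

Define the polytopes $\mathcal M_{NSR}\subseteq\mathcal M_{NR}$ of no-swap-regret and no-regret CSPs by
$$\mathcal M_{NSR}=\Big\{\varphi\in\Delta_{mn}:\sum_i\varphi_{ij}\big(u_L(i,j)-u_L(i,k)\big)\ge0\ \text{ for all }j,k\Big\},$$
$$\mathcal M_{NR}=\Big\{\varphi\in\Delta_{mn}:\sum_{i,j}\varphi_{ij}\big(u_L(i,j)-u_L(i,k)\big)\ge0\ \text{ for all }k\Big\}.$$
A *no-regret menu* is a menu contained in $\mathcal M_{NR}$.

**Lemma 3.2** (cf. [ACS24, Lemmas 3.7 and 3.8]). *A closed convex set $\mathcal M\subseteq\mathcal M_{NR}$ is a menu if and only if it contains $\mathcal M_{NSR}$.*

*Proof.* Conditioning on the learner's action shows that $\mathcal M_{NSR}$ is the convex hull of the points $x\otimes j$ with $j\in\mathsf{BR}(x)$. So "if" follows from Lemma 3.1.

Conversely, let $\mathcal M$ be a menu and let $j\in\mathsf{BR}(x)$. Choose $x'$ with $\mathsf{BR}(x')=\{j\}$. For $\varepsilon\in(0,1]$, the action $j$ is the unique best response to $x^\varepsilon=(1-\varepsilon)x+\varepsilon x'$. Thus $x^\varepsilon\otimes j$ is the only no-regret CSP of the form $x^\varepsilon\otimes y$, and it lies in $\mathcal M$ by Lemma 3.1. Letting $\varepsilon\to0$ gives $x\otimes j\in\mathcal M$. ∎

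## 4 Characterizing Pareto-optimal no-regret menus

Let $\mathcal M^-=\arg\min_{\varphi\in\mathcal M}u_L(\varphi)$ be the set of the learner's worst outcomes in $\mathcal M$.

**Theorem 4.1** ([ACS24, Theorem 4.1]). *Let $\mathcal M$ be a no-regret menu. If $\mathcal M^-=\mathcal M_{NSR}^-$, then $\mathcal M$ is Pareto-optimal. If $\mathcal M$ is a polytope, the converse also holds.*

The rival menus are arbitrary: they need not be polytopes or no-regret. We prove one lemma in Section 4.1 and deduce the theorem in Section 4.2.

### 4.1 Domination and the optimizer's value

**Lemma 4.2.** *Let $\mathcal M$ be a no-regret menu and let $\mathcal M'$ be any menu with $\mathcal M'\succeq\mathcal M$. Then:*

*(i) $\mathcal M_{NSR}\subseteq\mathcal M'\subseteq\mathcal M$.*

*(ii) If some maximizer of $u$ over $\mathcal M^-$ lies in $\mathcal M_{NSR}$, then $h_{\mathcal M'}(u)=h_{\mathcal M}(u)$.*

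*Proof.* Fix $u$ and put $u_t=u+t\,u_L$. In any menu $\mathcal K$, each of the optimizers $u_s$ and $u_t$ could pick the other's point. So for $s<t$,
$$(t-s)\,V_L(\mathcal K,u_s)\ \le\ h_{\mathcal K}(u_t)-h_{\mathcal K}(u_s)\ \le\ (t-s)\,V_L(\mathcal K,u_t).\tag{1}$$
Thus $V_L(\mathcal K,u_t)$ is monotone in $t$, and summing (1) over finer and finer partitions gives the envelope formula
$$h_{\mathcal K}(u_t)-h_{\mathcal K}(u_s)=\int_s^tV_L(\mathcal K,u_r)\,dr.\tag{2}$$
Since $\mathcal M'\succeq\mathcal M$, it follows that
$$D(t)=h_{\mathcal M'}(u_t)-h_{\mathcal M}(u_t)\quad\text{is nondecreasing in }t.$$

(i) For large $t>0$, a largest entry $(i,j)$ of $u_t$ is also a largest entry of $u_L$. Then $i\otimes j$ maximizes $u_t$ over all of $\Delta_{mn}$, and $i\otimes j\in\mathcal M_{NSR}\subseteq\mathcal M$ by Lemma 3.2. Hence $D(0)\le D(t)\le0$. As $u$ was arbitrary, $\mathcal M'\subseteq\mathcal M$. In particular $\mathcal M'$ is a no-regret menu, so it contains $\mathcal M_{NSR}$.

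(ii) Let $\psi$ be such a maximizer. By (i), $\psi\in\mathcal M'$. For $t<0$, let $\varphi_t$ maximize $u_t$ over $\mathcal M$. Since $u_L(\psi)\le u_L(\varphi_t)$,
$$D(0)\ \ge\ D(t)\ \ge\ u_t(\psi)-u_t(\varphi_t)\ \ge\ u(\psi)-u(\varphi_t).$$
The point $\varphi_t$ maximizes $u/|t|-u_L$ over $\mathcal M$, so any limit point $\varphi$ of $\varphi_t$ as $t\to-\infty$ lies in $\mathcal M^-$. Thus $D(0)\ge u(\psi)-u(\varphi)\ge0$. Together with (i), this gives $D(0)=0$. ∎

### 4.2 Proof of the characterization

*Proof of Theorem 4.1.* Suppose $\mathcal M^-=\mathcal M_{NSR}^-$ and $\mathcal M'\succeq\mathcal M$. Lemma 4.2(ii) applies to every $u$, so $\mathcal M'=\mathcal M$. Hence $\mathcal M$ is Pareto-optimal.

Now suppose $\mathcal M$ is a polytope and $\mathcal M^-\ne\mathcal M_{NSR}^-$. The inclusions $\mathcal M^-\subseteq\mathcal M_{NSR}\subseteq\mathcal M$ would force $\mathcal M^-=\mathcal M_{NSR}^-$. So the face $\mathcal M^-$ has a vertex $\varphi_0\notin\mathcal M_{NSR}$. Let $\mathcal M'\subseteq\mathcal M$ be the convex hull of $\mathcal M_{NSR}$ and all the other vertices of $\mathcal M$. It is a no-regret menu by Lemma 3.2, and it omits the extreme point $\varphi_0$.

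For any $u$, the optimizer's choice from $\mathcal M$ can be taken to be a vertex. If this vertex is not $\varphi_0$, it is still available and optimal in $\mathcal M'$. If it is $\varphi_0$, then every point of $\mathcal M'$ is at least as good for the learner. Thus $\mathcal M'\succeq\mathcal M$. The reverse relation fails, since by Lemma 4.2(i) it would give $\mathcal M\subseteq\mathcal M'$. So $\mathcal M'$ Pareto-dominates $\mathcal M$. ∎

### 4.3 Implications for swap regret and for non-polytopal menus

An algorithm has *no swap regret* if the CSPs it induces satisfy the inequalities defining $\mathcal M_{NSR}$ up to a uniform $o(1)$ error.

**Corollary 4.3** ([ACS24]). *Every no-swap-regret algorithm has asymptotic menu $\mathcal M_{NSR}$, and this menu is Pareto-optimal.*

*Proof.* For any algorithm, every subsequence of $\mathcal M_T(\mathcal A)$ has a Hausdorff limit point, by Blaschke's selection theorem. Constant play shows that each limit point satisfies the condition of Lemma 3.1, so it is a menu. For a no-swap-regret algorithm this menu lies in $\mathcal M_{NSR}$, and so equals it by Lemma 3.2. Now apply Theorem 4.1. ∎

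We next show that the converse in Theorem 4.1 needs the polytope hypothesis. Consider the game with optimizer actions $N,Y$, learner actions $A,B,C$, and learner payoffs
$$\begin{array}{c|ccc}u_L&A&B&C\\\hline N&0&-1/6&-1/2\\ Y&0&1/3&1/2\end{array}\tag{3}$$
Write $x(\theta)=(1-\theta)N+\theta Y$. The actions $A,B,C$ are best responses to $x(\theta)$ for $\theta$ in $[0,\frac13]$, $[\frac13,\frac23]$ and $[\frac23,1]$ respectively. This game satisfies both genericity assumptions of [ACS24].

**Theorem 4.4.** *The game (3) has a Pareto-optimal no-regret menu $\mathcal M$ with $\mathcal M^-\ne\mathcal M_{NSR}^-$.*

*Proof.* The CSPs
$$\mu=\tfrac34\,N\otimes B+\tfrac14\,Y\otimes C,\qquad\nu=\tfrac13\,(N\otimes A+N\otimes C+Y\otimes C)$$
give the learner $0$ and put weight at most $\frac13$ on $Y$, so they lie in $\mathcal M_{NR}$. Define
$$\gamma(s)=(1-s-s^2)\,\mu+s\,\nu+s^2\,Y\otimes C,\qquad\mathcal M=\operatorname{conv}\big(\mathcal M_{NSR}\cup\gamma([0,\tfrac16])\big).$$
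By Lemma 3.2, $\mathcal M$ is a no-regret menu. The minimum of $u_L$ on $\mathcal M_{NSR}$ is $0$, and $u_L(\gamma(s))=s^2/2$. Hence $\mathcal M^-=\operatorname{conv}(\mathcal M_{NSR}^-\cup\{\mu\})$. This differs from $\mathcal M_{NSR}^-$ because $B\notin\mathsf{BR}(N)$.

For $r\in(0,\frac16]$, consider the payoff $w_r(\varphi)=3r\,\varphi_{NC}-u_L(\varphi)$. It is nonpositive on $\mathcal M_{NSR}$. This is clear for the generators $x(\theta)\otimes A$ and $x(\theta)\otimes B$, and for $\theta\ge\frac23$ we have $w_r(x(\theta)\otimes C)\le r-\frac16$. On the curve, $w_r(\gamma(s))=rs-s^2/2$. It follows that $\gamma(r)$ is the unique maximizer of $w_r$ over $\mathcal M$. It also follows that $N\otimes A\in\mathcal M_{NSR}$ maximizes $w_r$ over $\mathcal M^-$, with value $0$.

Let $\mathcal M'\succeq\mathcal M$. Lemma 4.2 gives $\mathcal M_{NSR}\subseteq\mathcal M'\subseteq\mathcal M$ and $h_{\mathcal M'}(w_r)=h_{\mathcal M}(w_r)$. So $\mathcal M'$ contains $\gamma(r)$ for every $r\in(0,\frac16]$. Being closed, it also contains $\gamma(0)$. Therefore $\mathcal M'=\mathcal M$. ∎

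## 5 FTRL algorithms and menus

Let $R$ be a continuous, strongly convex function on $\Delta_n$, and let
$$Q(U)=\arg\max_{y\in\Delta_n}\big(\langle U,y\rangle-R(y)\big).$$
An *FTRL algorithm* plays $y_t=Q\big(\eta\sum_{s<t}u_L(x_s,\cdot)\big)$, where the rate $\eta=\eta_T$ satisfies $\eta\to0$ and $\eta T\to\infty$.

Two remarks relate this to [ACS24, Definition 2.3]. That definition writes only the second condition on $\eta$, but the regret bound used in their Lemma 5.12 needs the first. It also asks only that $R$ be bounded. Replacing $R$ by its closure makes it continuous [Roc70, Theorem 10.2] and preserves the maximizers.

We treat every $2\times3$ game with thresholds $0<\alpha<\beta<1$ such that the unique best response to $x(\theta)$ is $A$ on $[0,\alpha)$, $B$ on $(\alpha,\beta)$ and $C$ on $(\beta,1]$. Put $v(\theta)=\max_ju_L(x(\theta),j)$ and
$$p=\frac\alpha\beta\,x(\beta)\otimes C+\frac{\beta-\alpha}{\beta}\,N\otimes B,\qquad q=\frac{1-\beta}{1-\alpha}\,x(\alpha)\otimes A+\frac{\beta-\alpha}{1-\alpha}\,Y\otimes B.$$

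**Theorem 5.1.** *In such a game, every FTRL algorithm has asymptotic menu $\mathcal P=\operatorname{conv}(\mathcal M_{NSR}\cup\{p,q\})$. This menu is Pareto-dominated if and only if $\alpha$ or $\beta$ minimizes $v$.*

The convex function $v$ is minimized at $\alpha$ whenever $u_L(Y,A)\le u_L(N,A)$ and $u_L(N,B)\le u_L(Y,B)$. This covers the game (3) and the positive-measure family of perturbations in [ACS24, Appendix E.2]. We therefore recover [ACS24, Theorem 5.1].

### 5.1 Two identities satisfied by FTRL

For $z\in\mathbb R^2$, let $a(z)=u_L(z,B)-u_L(z,A)$ and $c(z)=u_L(z,B)-u_L(z,C)$. Then $a(x(\theta))$ and $c(x(\theta))$ are positive multiples of $\theta-\alpha$ and $\beta-\theta$ respectively. So there is a $\delta>0$ with
$$\max\{a(z),c(z)\}\ge\delta\|z\|_1\qquad\text{for all }z\ge0.\tag{4}$$
Relabeling $A\leftrightarrow C$ and $N\leftrightarrow Y$ preserves our class of games and exchanges $a\leftrightarrow c$ and $p\leftrightarrow q$.

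**Lemma 5.2.** *Let $\varphi=z_A\otimes A+z_B\otimes B+z_C\otimes C$ be a limit of CSPs induced against an FTRL algorithm at horizons tending to infinity, and let $z=z_A+z_B+z_C$. Then*
$$a(z_A)=\min\{a(z),0\},\qquad c(z_C)=\min\{c(z),0\}.$$

*Proof.* By symmetry it suffices to prove the first identity. Comparing $Q(U)$ with a pure action of highest score gives
$$Q_j(U)\,\big(\max_kU_k-U_j\big)\le\max R-\min R.\tag{5}$$
Let $Q'(U)$ maximize the same objective subject to $y_C=0$. Its weight on $A$ is $g(U_B-U_A)$ for a continuous function $g$. The same comparison gives $g(-\infty)=1$ and $g(+\infty)=0$, so $g$ is uniformly continuous.

We claim that $Q_A(U)-g(U_B-U_A)\to0$ uniformly as $\max\{U_B-U_A,\,U_B-U_C\}\to\infty$. If $U_B-U_A$ is large, both terms are small. If $U_B-U_C$ is large, then $Q_C(U)=o(1)$ by (5). Moving this mass to $B$ does not decrease $\langle U,\cdot\rangle$ and changes $R$ by $o(1)$. So $Q'(U)$ is within $o(1)$ of optimal over the whole simplex, and strong convexity gives $\|Q(U)-Q'(U)\|=o(1)$.

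Let $X_t=x_1+\dots+x_t$ and $\tau=\sqrt{T/\eta}$, so that $\tau=o(T)$ and $\eta\tau\to\infty$. By (4), the claim applies in all rounds $t>\tau$. Hence, uniformly over the optimizer's play,
$$\begin{aligned}\sum_{t=1}^Ty_{t,A}\,a(x_t)&=\sum_{t=1}^Tg\big(\eta\,a(X_{t-1})\big)\big(a(X_t)-a(X_{t-1})\big)+o(T)\\&=\int_0^{a(X_T)}g(\eta s)\,ds+o(T)\\&=\min\{a(X_T),0\}+o(T).\end{aligned}$$
The second step uses $|a(x_t)|\le2$, $\eta\to0$ and the uniform continuity of $g$. The third uses $g(\eta s)=\mathbf 1\{s<0\}+o(1)$ for $|s|\ge\tau$. Divide by $T$ and pass to the limit. ∎

### 5.2 Computing the menu

*Proof of Theorem 5.1.* **Every limit of induced CSPs lies in $\mathcal P$.** Let $\varphi$ be as in Lemma 5.2. The lemma gives
$$a(z_A)\le0,\qquad c(z_C)\le0,\qquad a(z_B+z_C)\ge0,\qquad c(z_A+z_B)=\max\{c(z),0\}.$$
In particular, $z_A\otimes A$ and $z_C\otimes C$ lie in the cone generated by $\mathcal M_{NSR}$. If $a(z_B)\ge0$ and $c(z_B)\ge0$, then $\varphi\in\mathcal M_{NSR}$.

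Otherwise, by symmetry, assume $a(z_B)<0$. Then $z_B=r\,x(\alpha)+sN$ with $r\ge0$ and $s>0$. Since $a(z_A+z_B)<0$, (4) gives $c(z_A+z_B)>0$. So $c(z)>0$, and Lemma 5.2 gives $c(z_C)=0$. That is, $z_C$ is a multiple of $x(\beta)$.

As $a(z_B)<0\le a(z_B+z_C)$, some $\lambda\in(0,1]$ satisfies $a(sN+\lambda z_C)=a(z_B+\lambda z_C)=0$. This equation says that $sN\otimes B+\lambda z_C\otimes C$ is a positive multiple of $p$. The rest of $\varphi$ is
$$z_A\otimes A+r\,x(\alpha)\otimes B+(1-\lambda)z_C\otimes C,$$
which lies in the cone generated by $\mathcal M_{NSR}$. Hence $\varphi\in\mathcal P$.

**All of $\mathcal P$ is approached.** Fix $\varepsilon'>0$, and consider a round $t\ge\varepsilon'T$ in which the past frequency $\theta$ of $Y$ is at least $\varepsilon'$ away from $\alpha$ and $\beta$. By (5), the learner puts weight $1-o(1)$ on the best response to $x(\theta)$. Constant play therefore approaches every $x\otimes j$ with $\mathsf{BR}(x)=\{j\}$, and these points have closed convex hull $\mathcal M_{NSR}$.

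To approach $p$, take a small $\varepsilon>0$, play $x(\beta+\varepsilon)$ for $\lfloor\alpha T/\beta\rfloor$ rounds, and then play $N$. During the second phase the frequency of $Y$ decreases. It passes $\beta$ after $O(\varepsilon T)$ rounds and ends at $\alpha+\varepsilon\alpha/\beta+o(1)$. In the limit, the learner plays $C$ before the crossing and $B$ after it, so the limiting CSP is within $O(\varepsilon)$ of $p$. The point $q$ is symmetric. Together with the first part, this proves $\mathcal M_T(\mathcal A)\to\mathcal P$.

**Domination.** The optimizer's marginal in $p$ is $x(\alpha)$. Since $B$ and $C$ tie against $x(\beta)$, we have $u_L(p)=u_L(x(\alpha),B)=v(\alpha)$. So $p\in\mathcal M_{NR}$, while $p\notin\mathcal M_{NSR}$ because $B\notin\mathsf{BR}(N)$. Likewise $q\in\mathcal M_{NR}\setminus\mathcal M_{NSR}$ and $u_L(q)=v(\beta)$. Thus $\mathcal P$ is a polytopal no-regret menu.

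The minimum of $u_L$ on $\mathcal M_{NSR}$ is $\min v$. So $\mathcal P^-\ne\mathcal M_{NSR}^-$ exactly when $v(\alpha)$ or $v(\beta)$ equals $\min v$. Theorem 4.1 finishes the proof. ∎

## Appendix A. From menus back to algorithms

Theorem 4.1 is a statement about menus, but [ACS24] also defines domination directly for algorithms. Let $h_T(u)$ be the supremum of $u$ over the CSPs induced against $\mathcal A$ at horizon $T$, and set
$$V_L(\mathcal A,u)=\lim_{\varepsilon\to0}\ \liminf_{T\to\infty}\ \sup\{u_L(\varphi):\varphi\text{ induced at horizon }T,\ u(\varphi)\ge h_T(u)-\varepsilon\}.$$
An algorithm $\mathcal A'$ *Pareto-dominates* $\mathcal A$ if $V_L(\mathcal A',u)\ge V_L(\mathcal A,u)$ for all $u$, with strict inequality on a set of positive measure. The next lemma transfers our results to this definition. It plays the role of [ACS24, Lemma 3.1 and Theorem C.6].

**Lemma A.1.** *An algorithm $\mathcal A$ with a no-regret asymptotic menu $\mathcal M$ is Pareto-dominated if and only if $\mathcal M$ is.*

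*Proof.* Let $\mathcal B$ be any algorithm, and suppose $\mathcal M_T(\mathcal B)\to\mathcal K$ along a subsequence. For fixed $\varepsilon$, the lower limit in the definition of $V_L(\mathcal B,u)$ is at most
$$\max\{u_L(\varphi):\varphi\in\mathcal K,\ u(\varphi)\ge h_{\mathcal K}(u)-\varepsilon\}.$$
Letting $\varepsilon\to0$ and using compactness gives $V_L(\mathcal B,u)\le V_L(\mathcal K,u)$.

Equality holds if the whole sequence converges. To see this, put $s=\varepsilon/3$ and take an induced $\varphi_T$ that maximizes $u+s\,u_L$ to within $1/T$. Then $u(\varphi_T)\ge h_T(u)-\varepsilon$ for large $T$, and
$$s\,u_L(\varphi_T)\ge h_T(u+s\,u_L)-h_T(u)-1/T.$$
By (1), the limit of the right side is at least $s\,V_L(\mathcal K,u)$.

Now suppose $\mathcal A'$ dominates $\mathcal A$. As in Corollary 4.3, the sets $\mathcal M_T(\mathcal A')$ have a limit point, and it is a menu. By the two paragraphs above, this menu dominates $\mathcal M$.

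Conversely, suppose a menu $\mathcal M'$ dominates $\mathcal M$. It suffices to show that the cone $S=\{u:V_L(\mathcal M',u)>V_L(\mathcal M,u)\}$ has positive measure. It is measurable because both values are upper semicontinuous in $u$.

By Lemma 4.2(i), $\mathcal M_{NSR}\subseteq\mathcal M'\subsetneq\mathcal M$. So for all $u$ in some nonempty open set, the function $D$ of that lemma has $D(0)<0$. Also $D(t)=0$ for large $t$, since $\mathcal M_{NSR}$ then contains a maximizer of $u_t$ over $\Delta_{mn}$. By (2), each such $u$ has $u+t\,u_L\in S$ for a positive-measure set of $t$. Fubini's theorem now shows that $S$ has positive measure. ∎
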